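\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsmath,amsthm,float}
\usepackage{algorithm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Next}{\mathbf{Next}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\begin{document}

\title{Quantum depth-first search, with applications to parallel backtracking and tree size estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how much $p$ quantum processors gain over one when they search a tree that is accessible only by local exploration, and so cannot be divided among them in advance. We answer this question in the query model. Let $n$ be a known bound on the depth, and let $T$ be a known bound on the number of vertices that classical depth-first search visits before it stops. The tree itself may be much larger than $T$.

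We construct a quantum walk that finds the first marked vertex in depth-first order with $O(\sqrt{nT})$ queries. This improves the $\tilde O(n^{3/2}\sqrt T)$ backtracking algorithm of Ambainis and Kokainis. We then show:
\begin{itemize}
\item
In a binary tree, $p$ quantum processors that exchange only classical messages can find the first $k$ marked vertices in $\tilde O(n+\sqrt{nT(p+k)}/p)$ rounds of queries. For one marked vertex, this is $\tilde O(n+\sqrt{nT/p})$.
\item
For $2nk\le T\le 2^{n/2}$, every algorithm needs $\Omega(n+\sqrt{nT(p+k)}/p)$ rounds, even with unlimited quantum communication. In this range, the walk is optimal up to a constant factor and the parallel algorithm is optimal up to logarithmic factors.
\end{itemize}
As corollaries, we parallelize size estimation of binary trees and the evaluation of binary AND-OR formulas of unknown structure and subpolynomial depth.
\end{abstract}

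\section{Introduction}

A backtracking solver walks through a tree that is never written down. It knows the root, it can compute the children of any vertex that it has reached, and it proceeds depth-first until it meets a solution (a \emph{marked} vertex). Suppose that the tree $\T$ has depth $n$ and that the solver stops after $T$ vertices. With a good branching heuristic, $T$ is much smaller than $|\T|$.

There are two general ways to make such a solver faster. The first is parallelism. With dynamic load balancing, $p$ classical processors need $O(n+T/p)$ rounds of queries (see \cite{KZ,BGM} and Section \ref{sec:parallel}).

The second is quantum search. Montanaro \cite{Mon} detects a marked vertex with $O(\sqrt{n|\T|})$ queries, and later work finds one at the cost of additional logarithmic factors \cite{JW,Pid,AGJ}. These bounds involve the whole tree. Ambainis and Kokainis \cite{AK} introduced quantum tree size estimation and used it to replace $|\T|$ by $T$, obtaining the bound $\tilde O(n^{3/2}\sqrt T)$. Building on these tools, Chakrabarti et al.\ \cite{CMYP} gave a bound of the form $\tilde O(n\sqrt T)$ for a family of tree search heuristics.

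Can the two speedups be combined? For a list of $N$ items, one gives $N/p$ items to each processor, and the resulting $O(\sqrt{N/p})$ rounds are optimal \cite{Zal}. Essentially tight parallel bounds are also known for finding several items \cite{GR} and for element distinctness \cite{JMW}. All these algorithms divide a search space whose shape is known. For a tree, the usual substitute is to expand the top levels classically and search the subtrees below them quantumly, as in depth-limited lattice enumeration \cite{BBTV}. This gives no worst-case guarantee, since one subtree may contain almost all the work. One could balance the load by running the heavy subtree procedure of \cite{AK} level by level. That takes about $n^{3/2}\sqrt{|\T|/p}$ rounds, which depends on the whole tree again.

To our knowledge, the parallel quantum complexity of backtracking has not been studied. We determine it up to logarithmic factors. The first step is a better algorithm for one processor.

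{\bf Quantum depth-first search.} Given bounds on $n$ and $T$, we find the same marked vertex as the classical solver with $O(\sqrt{nT})$ queries. Without a bound on $T$, the cost grows by a factor $O(\log\log T)$. The algorithm is a single quantum walk and uses no size estimation. Its coin lies between the rule ``leave by the next edge'', which defines classical depth-first search, and the Grover diffusion used in \cite{Mon,AK}.

The coin matrix is known in the theory of quantum graphs, as the scattering matrix of the oriented vertex coupling of Exner and Tater \cite{ET}. Our observation is that, on a tree, it routes a stationary wave exactly to the first marked vertex. We turn this into an algorithm using the transducers of Belovs, Jeffery and Yolcu \cite{BJY}.

{\bf Parallel backtracking.} In a binary tree, $p$ processors find the first marked vertex in $\tilde O(n+\sqrt{nT/p})$ rounds. They find the first $k$ marked vertices in $\tilde O(n+\sqrt{nT(p+k)}/p)$ rounds, where $T$ is now a given bound on the classical cost of finding all $k$. The processors share no entanglement. They balance the load by discovering random landmarks at all distance scales. The idea of running the leftmost tasks first comes from classical scheduling \cite{BGM}, and our random jumps resemble those in skip lists \cite{Pugh}. We also obtain parallel versions of the tree size estimation and AND-OR algorithms of \cite{AK}.

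{\bf A matching lower bound.} For $2nk\le T\le 2^{n/2}$, we show that $\Omega(n+\sqrt{nT(p+k)}/p)$ rounds are necessary. The hard trees consist of many long paths, like those of Aaronson and Ambainis \cite{AA}. It is known that parallel quantum queries do not help in following a single random chain \cite{CFHL}. We need the stronger statement that this delay \emph{multiplies} the cost of searching among the paths. The proof combines an adversary argument \cite{Amb} with the purified view of random oracles due to Zhandry \cite{Zha}.

\section{Preliminaries}

\subsection{Setting}
\label{sec:setting}

We use the model of \cite{AK}. The input is a finite rooted tree $\T$ in which the children of every vertex are ordered. Vertices have names, which are bit strings. We know the name of the root $r$ and a bound $n\ge1$ on the depth. Given the name of a vertex $v$, black boxes return
\begin{itemize}
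\item the number $d(v)$ of its children;
\item the name of its $i^{\rm th}$ child, for a given $i$;
\item whether it is marked.
\end{itemize}
A query XORs the answer into a register. The answer is zero on a string that is not a name.

A \emph{$p$-parallel} algorithm makes up to $p$ queries in each round, with arbitrary operations between rounds. We count only queries and rounds. In particular, classical bookkeeping and the choice of shared random functions are free.

\subsection{Notation}

\begin{itemize}
\item $|v|$ is the depth of $v$. Every vertex counts as its own ancestor and descendant.
\item $u\prec v$ means that depth-first search reaches $u$ before $v$. The words ``first'', ``last'' and ``after'' refer to this order.
\item $\T(v)$ consists of the descendants of $v$, and $\T(v,h)$ of those at distance at most $h$ from $v$.
\item $\epsilon\in(0,1/3]$ is the allowed error probability. $\tilde O$ hides powers of $\log(nT_0/\epsilon)$, where $T_0$ is the relevant size bound. Logarithms are binary.
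\end{itemize}
We will use the fact that if $w\in\T(u)$ and $u\preceq v\preceq w$, then $v\in\T(u)$.

Our algorithms store each vertex together with the names and child indices on its path from the root. Comparing vertices and finding ancestors then require no queries. Random functions of a vertex are defined on its sequence of child indices, so they can be chosen without knowing $\T$.

\subsection{Transducers}

Let $U$ be a unitary on $\E\oplus\I$. For $t\in\{1,\dots,K\}$, let $U_t$ be the unitary on $(\mathbb C^K\otimes\E)\oplus\I$ that acts as $U$ on $(\ket t\otimes\E)\oplus\I$ and as the identity on the other copies of $\E$. Let $\ket+=K^{-1/2}\sum_t\ket t$.

\begin{lemma}[\cite{BJY}]
\label{lem:transducer}
Suppose that $U(\xi+y)=\zeta+y$, where $\xi,\zeta\in\E$ and $y\in\I$. Then
\[
\bigl\|U_K\cdots U_1(\ket+\otimes\xi)-\ket+\otimes\zeta\bigr\|\le \frac{2\|y\|}{\sqrt K}.
\]
\end{lemma}

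\begin{proof}
Start from $\ket+\otimes\xi+y/\sqrt K$. Each $U_t$ turns the $t^{\rm th}$ copy of $\xi$ into $\zeta$ and restores $y/\sqrt K$, so we end at $\ket+\otimes\zeta+y/\sqrt K$. Removing $y/\sqrt K$ from both ends gives the bound.
\end{proof}

\section{Results and algorithms}

\subsection{Results on depth-first search}

We consider the following task.

{\bf Finding the first $k$ marked vertices.} Let $c$ be the $k^{\rm th}$ marked vertex, or the last vertex of $\T$ if fewer than $k$ are marked. Let
\[ T=|\{v: v\preceq c\}| \]
be the number of vertices that classical depth-first search visits. The algorithm receives $n$, $k$ and a number $T_0\ge T$. It must output all marked vertices $v\preceq c$.

\begin{theorem}
\label{thm:seq}
For $k=1$ and trees of arbitrary degree, the task can be solved with probability at least $1-\epsilon$ using $O(\sqrt{nT_0}\log\frac1\epsilon)$ queries.
\end{theorem}

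\begin{theorem}
\label{thm:par}
For binary trees and all $k,p\ge1$, the task can be solved with probability at least $1-\epsilon$ by a $p$-parallel algorithm with
\[
\tilde O\left(n+\frac{\sqrt{nT_0(p+k)}}{p}\right)
\]
rounds. The algorithm consists of $p$ quantum processors and a classical coordinator, which exchange only classical messages.
\end{theorem}

Here ``binary'' means that every vertex has at most two children. A tree of degree $d$ can be made binary at the price of a factor $O(\log d)$ in $n$ and $T_0$.

\begin{theorem}
\label{thm:lower}
Let $k,p\ge1$ and $2nk\le T_0\le 2^{n/2}$. A $p$-parallel algorithm that solves the task with probability at least $2/3$ needs
\[
\Omega\left(n+\frac{\sqrt{nT_0(p+k)}}{p}\right)
\]
rounds. This holds already for binary trees with at most $T_0$ vertices and names of $O(\log(pT_0))$ bits.
\end{theorem}

\begin{proof}
In Section \ref{sec:lower}.
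\end{proof}

When one solution is enough, the bound $T_0$ can be omitted.

\begin{corollary}
\label{cor:unknown}
Let $k=1$ and suppose that no bound on $T$ is given. There is an algorithm that, with probability at least $1-\epsilon$, stops with the correct answer within $O(\sqrt{nT}\log\frac{\log 2T}{\epsilon})$ queries. For binary trees, there is a $p$-parallel algorithm that does so within $\tilde O(n+\sqrt{nT/p})$ rounds.
\end{corollary}

\begin{proof}
In Section \ref{sec:unknown}.
\end{proof}

\subsection{Algorithm for depth-first search}

We now describe the algorithm of Theorem \ref{thm:seq}. If $T_0\le n$, classical search is fast enough. Otherwise, put
\[
\kappa=\sqrt{\frac{n+1}{T_0}}\in(0,1],\qquad g=\frac{1-\kappa}{1+\kappa},\qquad s=\sqrt{1-g^2}.
\]
We ignore the children of marked vertices and attach a new vertex $o$ as the parent of $r$. The vertex $o$ and the marked vertices are called \emph{terminals}. Each terminal $a$ has exactly one neighbor $a'$.

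The space $\E$ has a basis state $\ket a$ for each terminal. The space $\I$ has two basis states $\ket{u\to v}$ and $\ket{v\to u}$ for each edge. We call these directed edges \emph{arcs}.

Let $S_d$ be the cyclic shift $\ket i\mapsto\ket{i+1 \bmod (d+1)}$ on $\mathbb C^{d+1}$. Our coin is
\[
C_d=(S_d-gI)(I-gS_d)^{-1}.
\]
It is unitary, because $S_d$ is unitary and $|\lambda-g|=|1-g\lambda|$ whenever $|\lambda|=1$. For $g=0$ it equals $S_d$. As $g\to1$, it tends to the reflection about the uniform superposition.

One step $U$ of the walk is defined as follows.
\begin{itemize}
\item At a non-terminal $v$ with parent $v_0$ and children $v_1,\dots,v_d$,
\[ U\ket{v_i\to v}=\sum_{j=0}^d C_d[j,i]\,\ket{v\to v_j}. \]
\item At a terminal $a$,
\[ U\ket a=g\ket a+s\ket{a\to a'},\qquad U\ket{a'\to a}=s\ket a-g\ket{a\to a'}. \]
\end{itemize}
Each local map is unitary, and each arc enters one vertex and leaves one vertex. Hence $U$ is unitary.

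\begin{lemma}
\label{lem:implement}
Each $U_t$ can be implemented with $O(1)$ queries.
\end{lemma}

\begin{proof}
We represent an arc by the path to its lower endpoint and a direction bit. We first rewrite $\ket{v_i\to v}$ as the path to $v$ together with the index $i$. For $i\ge1$, this takes one query, which erases the name of $v_i$. We then query $d(v)$ and the mark of $v$, apply the local map, and undo these queries. Finally, we rewrite the path to $v$ and the new index $j$ as $\ket{v\to v_j}$, querying the name of $v_j$ if $j\ge1$. A state $\ket{t'}\ket a$ is stored as the path to $a$ together with $t'$, and takes part in the local map only if $t'=t$.
\end{proof}

\begin{algorithm}[H]
\caption{Quantum depth-first search}
\label{alg:dfs}
\begin{enumerate}
\item Let $K=\lceil100\sqrt{(n+1)T_0}\,\rceil$. Prepare $\ket+\otimes\ket o$.
\item Apply $U_1,\dots,U_K$ and measure.
\item If the outcome is $\ket t\ket a$ with $a$ marked, output $a$. Otherwise, output ``none''.
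\end{enumerate}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:dfs}}

Let $z$ be the first marked vertex, or $z=o$ if there is none. We obtain a stationary state of the walk from the classical run, by subtracting $g$ times the reversed run. The two almost cancel on every edge along which the classical search backtracks.

\begin{lemma}
\label{lem:stationary}
There is a vector $y\in\I$ with $U(\ket o+y)=\ket z+y$ and
\[ \|y\|^2\le 2\kappa T+\frac{n+1}{\kappa}. \]
\end{lemma}

\begin{proof}
Classical depth-first search starts with the arc $o\to r$. Whenever it enters a non-terminal $v$ from $v_i$, it leaves towards $v_{i+1\bmod(d+1)}$. It stops on entering a terminal, and this terminal is $z$. No arc is used twice. Let $x(u\to v)\in\{0,1\}$ indicate whether the arc $u\to v$ is used, and define
\[
y(u\to v)=\frac{x(u\to v)-g\,x(v\to u)}{s}.
\]

Consider a non-terminal $v$. Let $x_{\vin},x_{\vout}\in\mathbb C^{d+1}$ list the values of $x$ on the arcs that enter and leave $v$, and define $y_{\vin},y_{\vout}$ in the same way. The rule of the classical search says that $x_{\vout}=S_dx_{\vin}$. Therefore
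\[
y_{\vin}=\frac{(I-gS_d)x_{\vin}}{s},\qquad y_{\vout}=\frac{(S_d-gI)x_{\vin}}{s}=C_d\,y_{\vin}.
\]

Next, consider a terminal $a$. Let $\alpha=x(a\to a')$ and $\beta=x(a'\to a)$. Thus $\alpha=1$ exactly when $a=o$, and $\beta=1$ exactly when $a=z$. The vector $\ket o+y$ has amplitude $\alpha$ on $\ket a$ and $(\beta-g\alpha)/s$ on $\ket{a'\to a}$. After $U$, the amplitudes on $\ket a$ and $\ket{a\to a'}$ are
\[
g\alpha+(\beta-g\alpha)=\beta
\qquad\text{and}\qquad
s\alpha-\frac{g(\beta-g\alpha)}{s}=\frac{\alpha-g\beta}{s}=y(a\to a').
\]
This proves that $U(\ket o+y)=\ket z+y$.

The search uses $T$ edges, one above each visited vertex, and $y$ vanishes on all other edges. An edge used in both directions contributes $2(1-g)^2/s^2=2\kappa$ to $\|y\|^2$. An edge used in one direction contributes $(1+g^2)/s^2\le(1+g)^2/s^2=1/\kappa$. Edges of the second kind lie on the path from $o$ to $z$, so there are at most $n+1$ of them.
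\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
Since $T\le T_0$, Lemma \ref{lem:stationary} gives $\|y\|^2\le3\sqrt{(n+1)T_0}$. By Lemma \ref{lem:transducer}, Algorithm \ref{alg:dfs} errs with probability at most $4\|y\|^2/K\le0.12$. By Lemma \ref{lem:implement}, it makes $O(K)$ queries. We repeat it $O(\log\frac1\epsilon)$ times and output the most frequent answer.
\end{proof}

{\bf Note.} Even if $T>T_0$, any vertex returned by this algorithm is a marked vertex of $\T$.

\subsection{Parallel backtracking}
\label{sec:parallel}

We now describe the algorithm of Theorem \ref{thm:par}. We round $n$ up to a power of two.

If $T_0<n(p+k)$, a classical algorithm suffices. In each step, it expands the first $p$ vertices that are known but not yet expanded. Fix $w\preceq c$. Until $w$ is expanded, every step expands either an ancestor of $w$ or $p$ vertices that precede $w$. Thus $n+1+T_0/p$ steps are enough, and this is within the claimed bound.

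From now on, let $T_0\ge n(p+k)$. For a sufficiently large constant $C$, put
\[
\tau=\left\lfloor\sqrt{\frac{T_0}{n(p+k)}}\right\rfloor\ge1,\qquad
\Lambda=\left\lceil C\log\frac{nT_0}{\epsilon}\right\rceil .
\]
We use Theorem \ref{thm:seq} through the following subroutine.

\begin{lemma}
\label{lem:next}
Let $v\in\T(u,h)$ be a known vertex, and let $X$ be a set of vertices in which membership can be tested with $O(1)$ queries. There is a procedure $\Next(\T(u,h),v,X,B)$ that makes $O(\sqrt{h(B+h)}\,\Lambda)$ queries and returns either ``none'' or a vertex of $X\cap\T(u,h)$ after $v$. If the first $B$ vertices of $\T(u,h)$ after $v$ include an element of $X$, it returns the first such element with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Delete from $\T(u,h)$ the vertices that precede $v$ and are not ancestors of $v$. Mark exactly the elements of $X$ after $v$. The black boxes of this tree can be simulated with $O(1)$ queries. Under the stated condition, depth-first search visits at most $B+h+1$ of its vertices. Apply Theorem \ref{thm:seq}.
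\end{proof}

{\bf Landmarks.} A \emph{scale} is a number $h\in\{1,2,4,\dots,n\}$. We give each vertex $v$ an independent uniform label $\rho(v)\in[0,1]$. The set of \emph{$h$-landmarks} is
\[
L_h=\left\{v:\ v\text{ is marked or }\rho(v)\le\frac1{h\tau^2}\right\}.
\]
Thus $L_1\supseteq L_2\supseteq\dots\supseteq L_n$. We put $B_h=\Lambda h\tau^2$.

This density is chosen to balance two costs. In a subtree of height $h$, moving from one $h$-landmark to the next takes $\tilde O(h\tau)$ queries. This is $\tilde O(\tau)$ per level and $\tilde O(1/\tau)$ per vertex passed. If we can distribute such moves well, the total time will be about $n\tau+T_0/(p\tau)$.

{\bf Tasks.} A task is a pair $(v,h)$ consisting of a vertex and a scale. One processor executes it, using Algorithm \ref{alg:task}. The task works in a subtree of height $2h$. It makes jumps of various lengths in the upper half, and after each jump it looks for the next landmark in both halves.

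\begin{algorithm}[H]
\caption{Procedure {\bf Task}$(v,h)$}
\label{alg:task}
\begin{enumerate}
\item If $h=1$, report the children of $v$.
\item Let $u$ be the ancestor of $v$ at depth $2h\lfloor |v|/(2h)\rfloor$. If $v\notin\T(u,h)$, stop.
\item For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le B_h$, repeat $32\Lambda$ times:
\begin{enumerate}
\item Draw a fresh set $X$ that contains each vertex independently with probability $1/\ell$. Let $y=\Next(\T(u,h),v,X,B_h)$.
\item If $y$ is a vertex, run $\Next(\T(u,2h),y,L_h,B_h)$ and report the vertex returned, if any.
\end{enumerate}
\end{enumerate}
\end{algorithm}

To \emph{activate $v$ at scale $h$} means to create those tasks $(v,h')$, $h'\le h$, that have not been created before. From then on, $v$ is \emph{active} at all scales $h'\le h$. A task is \emph{pending} if it has been created but not executed.

\begin{algorithm}[H]
\caption{Main part of the parallel algorithm}
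\label{alg:par}
\begin{enumerate}
\item Activate $r$ at scale $n$. Let $t_{\max}=\lceil C'\Lambda^2n(p+k)/p\rceil$, for a sufficiently large constant $C'$.
\item For each \emph{tick} $t=1,\dots,t_{\max}$ and each scale $h$ that divides $t$:
\begin{enumerate}
\item Among the pending tasks of scale $h$, take the $p$ whose vertices come first, or all of them if there are fewer. Execute this \emph{batch} in parallel.
\item For each reported vertex $w$ and each scale $h'$ with $w\in L_{h'}$, activate two vertices at scale $h'$: the vertex $w$, and its nearest proper ancestor whose depth is divisible by $h'$.
\end{enumerate}
\item Output the first $k$ marked vertices among $r$ and the reported vertices, or all of them if there are fewer.
\end{enumerate}
\end{algorithm}

The analysis has two parts. We show that few tasks are created at vertices up to $c$. We also show that every marked vertex up to $c$ is reached by a short chain of such tasks. Tasks beyond $c$ have lower priority, so they cannot delay this chain. The details are in Section \ref{sec:analysis}.

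\subsection{Parallel tree size estimation and AND-OR formulas}

By marking vertices at random, we can use Theorem \ref{thm:par} to learn the shape of a tree.

\begin{corollary}
\label{cor:apps}
Let $\T$ be a binary tree of depth at most $n$ with at most $T_0$ vertices in total. Each of the following can be done by a $p$-parallel algorithm with probability at least $2/3$.
\begin{enumerate}
\item For $\delta\in(0,1)$, estimate $|\T|$ within a factor $1\pm\delta$, in $\tilde O(n+\sqrt{nT_0(p+\delta^{-2})}/p)$ rounds.
\item For $1\le m\le T_0$, find a set that contains every $v$ with $|\T(v)|\ge m$ and no $v$ with $|\T(v)|<m/2$, in $\tilde O(n+\sqrt{nT_0(p+T_0/m)}/p)$ rounds.
\item If $\T$ is an AND-OR formula whose gates and leaf values are given by black boxes, $n=T_0^{o(1)}$ and $p\le T_0$, evaluate it in $O(T_0^{\eta}\sqrt{T_0/p})$ rounds, for any fixed $\eta>0$.
\end{enumerate}
\end{corollary}

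For $p=1$, the second bound is $\tilde O(n+\sqrt n\,T_0/\sqrt m)$. The heavy subtree procedure of \cite{AK} uses $\tilde O(n^{3/2}T_0/\sqrt m)$ queries.

\begin{proof}
We run all subroutines with inverse polynomial error, and we let $C_1$ be a large constant.

1. Let $k=\lceil C_1\Lambda/\delta^2\rceil$. For $\sigma=1,\frac12,\frac14,\dots$, mark each vertex with probability $\sigma$ and find the first $k$ marked vertices. As soon as there are fewer than $k$, output their number divided by $\sigma$. By Chernoff bounds, the following holds with high probability for each of the first $\lceil\log T_0\rceil+1$ values of $\sigma$: the number of marks is below $k$ if $\sigma|\T|\le k/2$, and it is $(1\pm\delta)\sigma|\T|$ if $\sigma|\T|\ge k/4$. We therefore stop at one of these values. Either $\sigma=1$ and the answer is exact, or $\sigma|\T|>k/4$ and the answer is accurate.

2. Mark each vertex with probability $\sigma=\min(1,C_1\Lambda/m)$. With high probability, Theorem \ref{thm:par} with $k=\lceil2\sigma T_0\rceil+\Lambda$ finds all marked vertices. Output the vertices that have at least $3\sigma m/4$ marked descendants. They can be read from the stored paths. Correctness follows from a Chernoff bound for each vertex.

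3. Apply part 2 with $m=\max(T_0/p,T_0^{\eta/2})$, where we may assume $\eta<1$. The resulting set is closed under taking ancestors. It has at most $2T_0/m\le2p$ vertices on each level, and we query all of them in $O(n)$ rounds. Removing the set leaves $O(np)$ subformulas, each of size less than $m$.

Ambainis and Kokainis \cite{AK} evaluate a formula of unknown structure, size at most $m$ and depth $m^{o(1)}$ with $O(m^{1/2+\eta/2})$ queries and bounded error. We apply their algorithm to the subformulas in $O(n)$ batches, which determines the value of $\T$. Since $m^{1/2+\eta/2}\le T_0^{3\eta/4}\sqrt{T_0/p}$, the total number of rounds is within the claimed bound.
\end{proof}

\section{Proof of Corollary \ref{cor:unknown}}
\label{sec:unknown}

We work in stages $j=1,2,\dots$. In a \emph{trial} of stage $j$, we give each vertex an extra mark with probability $2^{-j}$. We then run the algorithm of Theorem \ref{thm:seq} or \ref{thm:par} with $k=1$, $T_0=10\cdot2^j$ and error $1/20$. The trial is \emph{undecided} if it returns a vertex that has only an extra mark. Otherwise, its output is a proposed answer.

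The bound $T_0$ fails only if none of the first $T_0$ vertices gets an extra mark, which has probability at most $e^{-10}$. If the bound holds and the subroutine is correct, the trial is either correct or undecided. Hence a trial proposes a wrong answer with probability less than $0.1$. If $2^j\ge10T$, then with probability at least $0.9$ none of the first $T$ vertices gets an extra mark. In that case, a trial proposes the correct answer with probability more than $0.8$.

In stage $j$, we perform $O(\log(j/\epsilon))$ independent trials. We stop if more than half of them propose the same answer. By Chernoff bounds, stage $j$ stops with a wrong answer with probability at most $\epsilon/(4j^2)$, and stage $\lceil\log 10T\rceil$ fails to give the correct answer with probability at most $\epsilon/4$. These probabilities sum to less than $\epsilon$. Adding the costs of the stages up to $\lceil\log 10T\rceil$ gives the corollary. \qed

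\section{Analysis of the parallel algorithm}
\label{sec:analysis}

We call a vertex $v$, or a task $(v,h)$, \emph{early} if $v\preceq c$. There are at most $T_0$ early vertices. For the analysis, we let Algorithm \ref{alg:par} continue beyond $t_{\max}$.

\subsection{Random choices}

\begin{lemma}
\label{lem:good}
With probability at least $1-\epsilon$, the following statements hold at every scale $h$.
\begin{enumerate}
\item Let $|u|$ be divisible by $2h$. In each of $\T(u,h)$ and $\T(u,2h)$, any $B_h$ consecutive early vertices include an $h$-landmark.
\item There are at most $k+2T_0/(h\tau^2)+\Lambda$ early $h$-landmarks.
\item In every early task, each call to $\Next$ that satisfies the condition of Lemma \ref{lem:next} returns the first element.
\item Suppose that an early task $(v,h)$ reaches step 3, that $1\le\Delta\le\min(B_h,T_0)$, and that $\T(u,h)$ has at least $\Delta$ vertices after $v$. Then some $y$ found in step 3(a) is the $i^{\rm th}$ of these vertices, with $\Delta/2\le i\le\Delta$.
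\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, there are $O(T_0)$ sequences to consider at each scale. Each of them avoids $L_h$ with probability at most $(1-1/(h\tau^2))^{B_h}\le e^{-\Lambda}$.

For the second, at most $k$ early vertices are marked. The number $Z$ of the remaining early $h$-landmarks is binomial, with mean $\mu\le T_0/(h\tau^2)$. Since $\mathbb E\,e^Z\le e^{2\mu}$, we have $\Pr[Z\ge2\mu+\Lambda]\le e^{-\Lambda}$.

For the third, a task makes $O(\Lambda^2)$ calls, and each of them fails with probability at most $e^{-\Lambda}$.

For the fourth, take the power of two $\ell$ with $\ell\le\Delta<2\ell$. If $\ell=1$, then $\Delta=1$ and $X$ contains every vertex. Let $\ell\ge2$. For each $i\le\Delta$, the first element of $X$ after $v$ is in position $i$ with probability at least $\frac1\ell(1-\frac1\ell)^{2\ell}\ge\frac1{16\ell}$. There are at least $\ell/2$ integers in $[\Delta/2,\Delta]$. Thus one repetition draws a suitable $X$ with probability at least $1/32$, and all $32\Lambda$ repetitions miss with probability at most $e^{-\Lambda}$. Given a suitable $X$, the third statement provides $y$.

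There are at most $T_0(1+\log n)$ possible early tasks, and each is executed at most once, with fresh randomness. The total failure probability is therefore $O(T_0(T_0+\Lambda^2)(1+\log n)e^{-\Lambda})$. This is at most $\epsilon$ if $C$ is large enough.
\end{proof}

For the rest of this section, we assume that these four statements hold.

\subsection{Work and waiting time}

\begin{lemma}
\label{lem:work}
The sum of the scales of all early tasks that are created is $O(\Lambda n(p+k))$.
\end{lemma}

\begin{proof}
Suppose that step 2(b) of Algorithm \ref{alg:par} activates an early vertex $v$ at scale $h$, because of an $h$-landmark $w\in\T(v)$. If $w$ is not early, then $v\preceq c\prec w$. In that case, $v$ is an ancestor of $c$ whose depth is divisible by $h$. There are at most $n/h+1$ such vertices, and they include the root. Each early $w$ accounts for at most two vertices $v$.

An activation at scale $h$ creates tasks of total scale less than $2h$. By Lemma \ref{lem:good}(2), the sum is at most
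\[
\sum_h 2h\left(2k+\frac{4T_0}{h\tau^2}+2\Lambda+\frac nh+1\right)
=O\left(nk+n\Lambda+\frac{T_0\Lambda}{\tau^2}\right).
\]
It remains to note that $T_0/\tau^2\le4n(p+k)$.
\end{proof}

We call a batch \emph{full} if it consists of $p$ early tasks. We call a tick $t$ \emph{blocked} if, for some scale $h$, the first batch of scale $h$ at or after tick $t$ is full. The other ticks are \emph{free}.

\begin{lemma}
\label{lem:wait}
There are $O(\Lambda n(p+k)/p)$ blocked ticks. If an early task of scale $h$ has been created by the end of tick $t\ge0$, then it has been executed by the end of the $h^{\rm th}$ free tick after $t$.
\end{lemma}

\begin{proof}
A full batch of scale $h$ blocks $h$ ticks and executes early tasks of total scale $ph$. The first claim now follows from Lemma \ref{lem:work}.

For the second claim, let $t'$ be the first free tick after $t$. The first batch of scale $h$ at or after $t'$ takes place by tick $t'+h-1$, and it is not full. Early tasks have priority over all others, so this batch contains every pending early task of scale $h$. The $h^{\rm th}$ free tick after $t$ is no earlier than $t'+h-1$.
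\end{proof}

\subsection{Reaching a landmark}

Let $J=\lfloor\log T_0\rfloor+1$. Define $D(1)=1$ and $D(2h)=2D(h)+hJ$, so that $D(h)=h(1+\frac J2\log h)$.

\begin{lemma}
\label{lem:chain}
Let $|u|$ be divisible by the scale $h$, and let $w\ne u$ be an early $h$-landmark in $\T(u,h)$. If $u$ is active at scale $h$ at the end of some tick, then $w$ has been reported after at most $D(h)$ further free ticks.
\end{lemma}

\begin{proof}
We use induction on the scale. All tasks in this proof have vertices $\preceq w$, so they are early and Lemma \ref{lem:wait} applies to them. At scale $1$, the task $(u,1)$ reports $w$.

Assume the claim for $h$, and let $u,w$ satisfy its hypotheses for $2h$. Then $u$ is active at scale $h$ and $w\in L_h$. If $w\in\T(u,h)$, we are done by induction. Otherwise, let $b$ be the ancestor of $w$ at depth $|u|+h$. Let $a$ be the last vertex of $\T(u,h)$ such that $a\preceq b$ and $a\in L_h\cup\{u\}$. We go from $u$ to $w$ through $a$ and $b$.

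{\bf From $u$ to $a$.} If $a\neq u$, then by induction $a$ is reported within $D(h)$ free ticks. In either case, $a$ is then active at scale $h$.

{\bf From $a$ to $b$.} For $v\in\T(u,h)$ with $a\preceq v\preceq b$, let
\[ \Delta(v)=|\{x\in\T(u,h): v\prec x\preceq b\}|. \]
By the choice of $a$, the vertices counted here are not $h$-landmarks. They are all early, so $\Delta(v)\le\min(B_h,T_0)$ by Lemma \ref{lem:good}(1).

Suppose that such a vertex $v\ne b$ is active at scale $h$. The task $(v,h)$ has been executed after $h$ more free ticks, and its step 2 selects our vertex $u$. By Lemma \ref{lem:good}(4), it finds a vertex $y\in\T(u,h)$ with $v\prec y\preceq b$ and $\Delta(y)\le\Delta(v)/2$.

Let $w'$ be the first $h$-landmark of $\T(u,2h)$ after $y$. Since $y\prec w$, it exists and $w'\preceq w$. By Lemma \ref{lem:good}(1), it is among the first $B_h$ vertices of $\T(u,2h)$ after $y$. By Lemma \ref{lem:good}(3), the task reports it.

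We claim that $w'\notin\T(u,h)$. If $w'\preceq b$, this follows from the choice of $a$. If $b\prec w'\preceq w$, then $w'$ is a proper descendant of $b$, and the claim holds again.

Consequently, reporting $w'$ activates its ancestor $v'$ at depth $|u|+h$, at scale $h$. The vertices $v'$ and $b$ have the same depth and $w'\preceq w$, so $v'\preceq b$. Also $y\preceq v'$, because $v'\prec y\prec w'$ would make $y$ a proper descendant of $v'$, contrary to $y\in\T(u,h)$. Thus
\[ \Delta(v')\le\Delta(y)\le\Delta(v)/2. \]
Starting from $a$, at most $J$ such steps bring $\Delta$ to zero. Hence $b$ is active at scale $h$ after at most $hJ$ free ticks.

{\bf From $b$ to $w$.} The depth of $b$ is divisible by $h$, and $w\in\T(b,h)\setminus\{b\}$. By induction, $w$ is reported within $D(h)$ more free ticks.

The three parts take at most $2D(h)+hJ=D(2h)$ free ticks.
\end{proof}

\subsection{Proof of Theorem \ref{thm:par}}

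{\bf Correctness.} Every marked vertex is an $n$-landmark, and the root is active at scale $n$ from the start. By Lemmas \ref{lem:wait} and \ref{lem:chain}, every early marked vertex other than $r$ is reported by tick
\[
D(n)+O\left(\frac{\Lambda n(p+k)}p\right)=O\left(\frac{\Lambda^2n(p+k)}p\right).
\]
This is at most $t_{\max}$ if $C'$ is large enough. Every reported vertex belongs to $\T$, so the output is correct.

{\bf Number of rounds.} A task of scale $h$ makes $O(\Lambda^2)$ calls to $\Next$. Each call uses $O(\sqrt{hB_h}\,\Lambda)=O(h\tau\Lambda^{3/2})$ queries, so a batch of scale $h$ takes $\tilde O(h\tau)$ rounds. There are at most $t_{\max}/h$ such batches. Summing over the $1+\log n$ scales gives
\[
\tilde O(t_{\max}\tau)=\tilde O\left(\frac{\sqrt{nT_0(p+k)}}{p}\right)
\]
rounds. Each task has a classical input and a classical output, so the processors need no quantum communication. \qed

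\section{Proof of Theorem \ref{thm:lower}}
\label{sec:lower}

\subsection{The hard trees}

Let $m=\lfloor n/2\rfloor\ge1$ and $N=\lfloor T_0/(3mk)\rfloor\ge1$. Take a fixed binary tree with $kN$ leaves, $2kN-1$ vertices and depth $\lceil\log kN\rceil\le\lceil n/2\rceil$. Index its leaves by pairs $e=(a,i)$, where $1\le a\le k$ and $1\le i\le N$. Below each leaf, attach a path with $m$ edges. The resulting tree has depth at most $n$ and at most $3mkN\le T_0$ vertices.

The $j^{\rm th}$ vertex on path $e$ has the name $(e,j,\pi_{e,j})$, for $0\le j\le m$. Here $\pi_{e,0}=0$, and the other \emph{passwords} $\pi_{e,j}$ are independent and uniform in a set $\Sigma$ of bit strings. All remaining names are fixed. We take $|\Sigma|$ polynomial in $pT_0$ and so large that
\[ \gamma:=2\sqrt{p/|\Sigma|}\le T_0^{-3}. \]
The marks are described by $z\in\{0,1,\dots,N\}^k$. The end of path $(a,i)$ is marked if $z_a=i$, and no other vertex is marked. Since there are at most $k$ marks, a correct output determines $z$.

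We allow one query to return both the children and the mark of a vertex, which only helps the algorithm. We defer all measurements. We keep each password in a separate quantum register, initially in the uniform superposition, that the algorithm can affect only through queries.

A round of queries is then a unitary $O_z$. It is a product of $p$ commuting XORs, controlled by the query strings and the passwords. In particular, $O_z=O_z^{-1}=O_z^*$. A query $(e,j,\sigma)$ involves only the registers of $\pi_{e,j}$ and $\pi_{e,j+1}$, and it does nothing unless $\sigma=\pi_{e,j}$.

\subsection{Progress along one path}

Fix a path $e$. For $0\le j\le m$, let $P_j$ project onto the states in which the registers of all $\pi_{e,l}$, $l>j$, are in the uniform superposition. Thus $P_0\le P_1\le\dots\le P_m=I$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. Informally, $Q_j$ says that the deepest password known to the algorithm is the $j^{\rm th}$. Define
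\[
W_e=\sum_{j=0}^m\left(1-\frac jm\right)Q_j .
\]

\begin{lemma}
\label{lem:path}
For every $z$, we have $\|W_eO_z-O_zW_e\|\le3/m$. If $z$ and $z'$ describe marks that differ only at the end of path $e$, then $\|W_e(O_{z'}-O_z)\|\le\gamma$.
\end{lemma}

\begin{proof}
All these operators are block diagonal with respect to the $p$ query strings, so we may fix the strings. Let $G_j$ project onto the password values for which some query $(e,l,\sigma)$ with $l>j$ has $\sigma=\pi_{e,l}$. This projector involves only registers that are uniform on the range of $P_j$. Hence
\[ \|G_jP_j\|\le\sqrt{p/|\Sigma|}=\gamma/2 . \]

Let $j<m$, and let $O'$ be $O_z$ with the queries $(e,l,\sigma)$, $l>j$, omitted. It does not touch the registers of $\pi_{e,l}$ for $l>j+1$, so $(I-P_{j+1})O'P_j=0$. Moreover, $O_z-O'=(O_z-O')G_j$. Therefore $\|(I-P_{j+1})O_zP_j\|\le\gamma$. Since $O_z$ is Hermitian, it follows that $\|Q_jO_zQ_l\|\le\gamma$ whenever $|j-l|\ge2$.

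We now expand
\[
W_eO_z-O_zW_e=\sum_{j,l}\frac{l-j}{m}\,Q_jO_zQ_l .
\]
The terms with $l=j+1$ have mutually orthogonal domains and mutually orthogonal ranges, so their sum has norm at most $1/m$. The same holds for $l=j-1$. The remaining terms contribute at most $(m+1)^2\gamma\le1/m$. This proves the first claim.

For the second claim, we have $W_e=W_eP_{m-1}$ and $O_{z'}-O_z=G_{m-1}(O_{z'}-O_z)$. The norm in question is therefore at most $2\|P_{m-1}G_{m-1}\|\le\gamma$.
\end{proof}

\subsection{The adversary argument}

Choose the coordinates of $z$ independently. Each is $0$ with probability $1/2$ and otherwise uniform in $\{1,\dots,N\}$. Independently, choose a uniformly random path $e=(a,i)$. Let $z^0$ and $z^1$ be obtained from $z$ by setting $z_a$ to $0$ and to $i$, respectively. Let $\psi_z$ be the current joint state of the algorithm and the passwords when the marks are given by $z$. We follow the quantity
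\[
\Phi=\mathbb E\,\bra{\psi_{z^0}}W_e\ket{\psi_{z^1}} .
\]

{\bf Initial and final values.} At the start, all passwords are uniform and $\Phi=1$. At the end, let $A$ project onto the outputs that assert $z_a\neq0$. Then $q_0=\|A\psi_{z^0}\|^2\le1/3$ and $q_1=\|A\psi_{z^1}\|^2\ge2/3$. The operator $W_e$ commutes with $A$ and has norm at most $1$, so
\[
|\bra{\psi_{z^0}}W_e\ket{\psi_{z^1}}|\le\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}\le\frac{2\sqrt2}{3}.
\]
Thus $\Phi$ must change by $\Omega(1)$. Operations between rounds commute with $W_e$ and do not change it.

{\bf Change in one round.} Let $\Pi_e$ project onto the tuples of query strings that contain a string of the form $(e,j,\sigma)$. Then $\sum_e\Pi_e\le pI$. We have
\[
O_{z^0}W_eO_{z^1}-W_e=O_{z^0}W_e(O_{z^1}-O_{z^0})+O_{z^0}(W_eO_{z^0}-O_{z^0}W_e).
\]
The last term commutes with $\Pi_e$ and vanishes on the kernel of $\Pi_e$. By Lemma \ref{lem:path}, one round changes $\Phi$ by at most
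\[
\gamma+\frac3m\,\mathbb E\bigl[\|\Pi_e\psi_{z^0}\|\,\|\Pi_e\psi_{z^1}\|\bigr].
\]
The events $z_a=0$ and $z_a\ne0$ both have probability $1/2$. Hence
\begin{align*}
\mathbb E\|\Pi_e\psi_{z^0}\|^2&=\mathbb E\bigl[\|\Pi_e\psi_z\|^2\bigm|z_a=0\bigr]\le\frac{2p}{kN},\\
\mathbb E\|\Pi_e\psi_{z^1}\|^2&=\mathbb E\bigl[\|\Pi_{(a,z_a)}\psi_z\|^2\bigm|z_a\ne0\bigr]\le\frac{2p}{k}.
\end{align*}
Both expectations are also at most $1$. Put
\[
\beta=\sqrt{\min\left(1,\frac{2p}{kN}\right)\min\left(1,\frac{2p}{k}\right)}\ \ge\ \frac1{T_0}.
\]
By the Cauchy--Schwarz inequality, one round changes $\Phi$ by at most $\gamma+3\beta/m\le4\beta/m$.

The number of rounds is therefore $\Omega(m/\beta)$. Since $\beta\le1$, this is $\Omega(n)$. Since $mkN=\Omega(T_0)$, we also have
\[
\frac m\beta\ge m\sqrt{\frac{kN}{2p}}\,\max\left(1,\sqrt{\frac k{2p}}\right)
=\Omega\left(\frac{\sqrt{nT_0(p+k)}}{p}\right).
\]
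This proves the theorem. \qed

\section{Conclusion}

Quantum and parallel speedups for backtracking can be combined without knowing the shape of the tree. In the query model, $p$ quantum processors reproduce the answer of a $T$-step depth-first search on a binary tree in $\tilde O(n+\sqrt{nT/p})$ rounds. In the range of Theorem \ref{thm:lower}, quantum communication between the processors can save at most logarithmic factors in the worst case.

We leave the following questions open.
\begin{enumerate}
\item
{\bf Logarithmic factors and overhead.} Theorem \ref{thm:seq} has no logarithmic loss in $n$ or $T_0$, while Theorem \ref{thm:par} has several such factors. Can they be removed? Can the coordinator be replaced by work stealing, with a comparable bound on the total running time?
\item
{\bf Other search orders.} Our walk relies on the cyclic order of the edges at each vertex. Do the same bounds hold for best-first search when the keys can only be compared?
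\item
{\bf General graphs.} Consider an undirected graph with $T$ edges and a marked vertex at distance at most $n$ from the start. Can $p$ processors find it by local exploration in $\tilde O(n+\sqrt{nT/p})$ rounds?
\end{enumerate}

\end{document}
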